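\documentclass[leqno]{article}
\usepackage{amsmath,amsthm,amsfonts}

\numberwithin{equation}{section}

\def\cc{{\mathcal C}}
\def\cd{{\mathcal D}}
\def\cf{{\mathcal F}}
\def\br{{\mathbb R}}
\def\f{\varphi}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\theoremstyle{remark}
\newtheorem{Rem}{Remark}[section]

\begin{document}

\noindent
{\LARGE\textbf{\textsf{An elementary proof of the characterisation of
paired monotone metrics}}\par}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
    A normalised monotone metric is paired if it is the pull-back of
    the trace pairing along two maps $\rho\to\f(\rho)$,
    $\rho\to\chi(\rho)$, with $\f,\chi$ of class $\cc^1$.  A theorem
    of Hasegawa and Petz, freed from a boundary hypothesis by
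    Gibilisco and Isola, says that, up to order and constants, the
    admissible pairs are $(x^p/p,x^{1-p}/(1-p))$ with
    $p\in[-1,2]\setminus\{0,1\}$, and $(x,\log x)$.  We give a short
    proof of both implications.  One mixed derivative reduces the
    classification to Cauchy's equation, and Taylor's formula gives
    the monotonicity.  The pair is determined on $(0,+\infty)$ if the
    metric is prescribed on all positive definite matrices, and on
    $(0,1)$ if it is prescribed on density matrices only.

    Key words and phrases: Paired metrics, operator monotone
    functions, Wigner-Yanase-Dyson metrics, Cauchy equation.
\end{abstract}

\section{Introduction}\label{sect.I}

On quantum state spaces the role of Fisher information is played by a
whole family of metrics, the monotone metrics of Petz (1996).  Those
associated with the skew information of Wigner and Yanase (1963), and
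with Dyson's extension of it, have the special form
$$
\Tr\big(D_\rho\f(A)\cdot D_\rho\chi(B)\big),\qquad
\f(x)=\frac{x^p}{p},\quad \chi(x)=\frac{x^{1-p}}{1-p}.
$$
The characterisation theorem states that a pair $(\f,\chi)$ gives a
monotone metric in this way exactly when it is, up to order and
constants, one of the above with $p\in[-1,2]\setminus\{0,1\}$, or the
limit pair $(x,\log x)$.  It goes back to Hasegawa and Petz (1997),
who assumed that $\f\chi$ vanishes at the origin (see also Petz and
Sud\'ar (1999), Hasegawa (2003)).  Gibilisco and Isola (2004) obtained
it for arbitrary $\cc^1$ pairs.  They distinguish three cases,
according to the limits of $\f$ and $\chi$ at $0$, and settle two of
them by the theory of regular variation.  We know of no other proof in
this generality.

That proof quotes a second result: a certain function $f_p$ is
operator monotone if and only if $p\in[-1,2]$.  For $0<p<1$ there are
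proofs by Petz and Hasegawa (1996), Szab\'o (2007), Hansen (2008) and
Gibilisco et al.\ (2009).  For $1<p\leq2$ Cai and Hansen (2010) report
an error in the original argument, and give a proof based on a theorem
of Bendat and Sherman.  Furuta (2012) derives the operator
monotonicity from the L\"owner-Heinz inequality.

Our aim is to prove the whole theorem, including the statement on
$f_p$, by elementary calculus.  We start from the same two facts as
Hasegawa and Petz: the function $(\f(x)-\f(y))(\chi(x)-\chi(y))$ is
homogeneous, and $\f'(x)\chi'(x)=1/x$.  The earlier proofs then let
$y\to0$.  We differentiate once in $x$ and once in $y$, and find that
$\f'/\f'(1)$ is multiplicative.  The behaviour at the origin plays no
part, and powers and logarithm are obtained together.  For $f_p$, the
only operator inequality we need is that inversion reverses the order.

Section \ref{sect.II} fixes the definitions and deals with the
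functions $f_p$.  The functional equation is solved in Section
\ref{sect.III}.  In Section \ref{sect.IV} we deduce the theorem, and
we show what it becomes when only matrices of trace one are tested.
Section \ref{sect.V} compares the argument with the earlier ones.

\section{Paired monotone metrics}\label{sect.II}

We write $\cd_n$ for the positive definite $n\times n$ matrices,
$n\geq2$, and $\cd_n^1$ for those of trace one.  Tangent vectors to
$\cd_n$ are self-adjoint matrices, and tangent vectors to $\cd^1_n$
are the traceless ones.  The matrix units are denoted by $E_{ij}$.

Let $\cf$ be the set of functions $f:(0,+\infty)\to(0,+\infty)$ which
are normalised ($f(1)=1$), symmetric ($f(x)=xf(1/x)$) and operator
monotone ($0<A\leq B$ implies $f(A)\leq f(B)$, for matrices of any
size).  For $f\in\cf$ put
$$
c_f(x,y):=\frac{1}{yf(x/y)},\qquad
g^f_\rho(A,B):=\Tr\big(A\cdot c_f(L_\rho,R_\rho)(B)\big),
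$$
where $L_\rho,R_\rho$ are left and right multiplication by $\rho$.  By
Petz (1996) the $g^f$ are, up to a scalar, the monotone metrics.  This
explains the terminology, but is not used in the proofs.

For $\f,\chi\in\cc^1(0,+\infty)$, acting on $\cd_n$ by functional
calculus, put
$$
\langle A,B\rangle_\rho^{\f,\chi}:=
\Tr\big(D_\rho\f(A)\cdot D_\rho\chi(B)\big).
$$

\begin{Def}\label{def:paired}
    The pair $(\f,\chi)$ induces a {\it paired monotone metric} if
    there is $f\in\cf$ such that
    \begin{equation}\label{eq:paired}
        \langle A,B\rangle_\rho^{\f,\chi}=g^f_\rho(A,B)
    \end{equation}
    for all $n$, all $\rho\in\cd_n$ and all self-adjoint $A,B$.  (For
    $\cd_n^1$ in place of $\cd_n$ see Theorem \ref{states}.)  The
    pairs $(a\f+b_1,a^{-1}\chi+b_2)$, with $a\neq0$ and
    $b_1,b_2\in\br$, give the same bilinear form as $(\f,\chi)$ and
    are called {\it equivalent} to it.
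\end{Def}

Let $\hat\f(x,y):=\frac{\f(x)-\f(y)}{x-y}$ for $x\neq y$, and
$\hat\f(x,x):=\f'(x)$.

\begin{Prop}\label{scalar} {\rm (Hasegawa and Petz (1997))}
    Equality \eqref{eq:paired} holds on every $\cd_n$ if and only if
    \begin{equation}\label{eq:scalar}
        \hat\f(x,y)\,\hat\chi(x,y)=c_f(x,y)
    \end{equation}
    for all $x,y>0$.
\end{Prop}
\begin{proof}
    Use an orthonormal basis in which
    $\rho={\rm diag}(x_1,\dots,x_n)$.  The derivative of a $\cc^1$
    function of a matrix is
    $(D_\rho\f(A))_{ij}=\hat\f(x_i,x_j)A_{ij}$ (Bhatia (1997), Theorem
    V.3.3).  Hence
    \begin{equation}\label{eq:entries}
        \langle A,B\rangle_\rho^{\f,\chi}-g^f_\rho(A,B)
        =\sum_{i,j}(\hat\f\hat\chi-c_f)(x_i,x_j)\,A_{ji}B_{ij}.
    \end{equation}
    So \eqref{eq:scalar} is sufficient.  For necessity take
    $\rho={\rm diag}(x,y)$ and $A=B=E_{12}+E_{21}$.
\end{proof}

The following notation covers powers and logarithm at once.

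\begin{Def}
    For $p\in\br$ and $x>0$ let
    $$
    \ell_p(x):=\int_1^x t^{p-1}dt,\qquad
    f_p(x):=\frac{(x-1)^2}{\ell_p(x)\,\ell_{1-p}(x)}\quad(x\neq1),
    \qquad f_p(1):=1.
    $$
\end{Def}

Thus $\ell_p(x)=(x^p-1)/p$ for $p\neq0$, $\ell_0=\log$, and
$f_p=f_{1-p}>0$.  From $\ell_p(x)-\ell_p(y)=y^p\ell_p(x/y)$ we get
\begin{equation}\label{eq:model}
    \hat\ell_p(x,y)\,\hat\ell_{1-p}(x,y)=\frac{1}{yf_p(x/y)}.
\end{equation}
The left side is symmetric in $x,y$, so $f_p(x)=xf_p(1/x)$.

\begin{Prop}\label{range}
    $f_p\in\cf$ if and only if $p\in[-1,2]$.
\end{Prop}
\begin{proof}
    Only operator monotonicity is in question.  Let
    $h:=\ell_p\ell_{1-p}$.  Since $x^{-q}\ell_q(x)=\ell_{-q}(x)$ for
    every $q$, we have $h'=\ell_{p-1}+\ell_{-p}$.  Therefore
    $$
    h(1)=h'(1)=0,\qquad h''(t)=t^{p-2}+t^{-p-1}.
    $$
    Suppose $-1<p<2$.  Then
    $b:=\int_0^\infty\lambda^p(1+\lambda)^{-3}d\lambda$ is finite, and
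    the substitution $\lambda\to1/\lambda$ shows that it is unchanged
    when $p$ is replaced by $1-p$.  The substitution
    $\lambda\to t\lambda$ now gives
    $$
    h''(t)=\frac1b\int_0^\infty
    \frac{\lambda^p+\lambda^{1-p}}{(t+\lambda)^3}\,d\lambda.
    $$
    Insert this in Taylor's formula $h(x)=\int_1^x(x-t)h''(t)\,dt$.
    The integrand has constant sign, so we may integrate first in $t$,
    and
    $$
    \int_1^x\frac{x-t}{(t+\lambda)^3}\,dt
    =\left[-\frac{(x-t)^2}{2(x+\lambda)(t+\lambda)^2}\right]_{t=1}^{t=x}
    =\frac{(x-1)^2}{2(1+\lambda)^2(x+\lambda)}.
    $$
    Dividing by $(x-1)^2$ we obtain
    \begin{equation}\label{eq:integral}
        \frac{1}{f_p(x)}=\frac{1}{2b}\int_0^\infty
        \frac{\lambda^p+\lambda^{1-p}}{(1+\lambda)^2}\,
        \frac{d\lambda}{x+\lambda},
    \end{equation}
    and at $x=1$ both sides equal $1$.  Inversion reverses the order
    of positive definite matrices.  So $0<A\leq B$ implies
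    $(A+\lambda)^{-1}\geq(B+\lambda)^{-1}$, hence
    $f_p(A)^{-1}\geq f_p(B)^{-1}$ by \eqref{eq:integral}, hence
    $f_p(A)\leq f_p(B)$.  The same reasoning applies for $p=-1$ and
    $p=2$, where $1/f_p(x)=\frac12(1+x^{-1})$.

    If $p>2$, then $f_p(x)\sim p(p-1)x^{2-p}\to0$ as $x\to+\infty$,
    while $f_p(1)=1$.  So $f_p$ is not even increasing.  As
    $f_p=f_{1-p}$, this also excludes $p<-1$.
\end{proof}

\section{Homogeneous products of increments}\label{sect.III}

We shall use Cauchy's classical result that a continuous function
$m:(0,+\infty)\to(0,+\infty)$ with $m(xy)=m(x)m(y)$ is a power of $x$.
Indeed $s\to\log m(e^s)$ is additive and continuous, hence linear.

\begin{Lem}\label{key}
    Let $\f,\chi\in\cc^1(0,+\infty)$ satisfy $\f'(x)\chi'(x)=1/x$.
    Suppose that
    $$
    k(x,y):=(\f(x)-\f(y))(\chi(x)-\chi(y))
    $$
    satisfies $k(tx,ty)=t\,k(x,y)$ for all $t,x,y>0$.  Then
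    $(\f,\chi)$ is equivalent to $(\ell_p,\ell_{1-p})$ for some
    $p\in\br$.
\end{Lem}
\begin{proof}
    Differentiating $k$ once in each variable requires only first
    derivatives of $\f$ and $\chi$:
    $$
    S(x,y):=-\partial_y\partial_x k(x,y)
    =\f'(x)\chi'(y)+\f'(y)\chi'(x).
    $$
    Since $k$ is homogeneous of degree $1$, $S$ is homogeneous of
    degree $-1$.  The continuous function $\f'$ has no zeros, so for
    fixed $x>0$ the ratio $r(t):=\f'(tx)/\f'(t)$ is positive and
    continuous.  Eliminating $\chi'$ by means of
    $\chi'(u)=1/(u\f'(u))$, we find
    \begin{equation}\label{eq:quadratic}
        r(t)+\frac{1}{x\,r(t)}=t\,S(tx,t).
    \end{equation}
    The right side does not depend on $t$.  Thus $r(t)$ is a root of a
    fixed quadratic equation and, being continuous, it is constant.

    The equality $r(t)=r(1)$ says that $m:=\f'/\f'(1)$ satisfies
    $m(tx)=m(t)m(x)$.  Hence $\f'(x)=ax^{p-1}$ for some $p\in\br$ and
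    $a\neq0$, and then $\chi'(x)=a^{-1}x^{-p}$.  These are the
    derivatives of $a\ell_p$ and $a^{-1}\ell_{1-p}$.
\end{proof}

\section{The main result}\label{sect.IV}

\begin{Thm}\label{main}
    {\rm (Hasegawa and Petz (1997), Gibilisco and Isola (2004))}
    A pair $\f,\chi\in\cc^1(0,+\infty)$ induces a paired monotone
    metric exactly when it is equivalent to $(\ell_p,\ell_{1-p})$ for
    some $p\in[-1,2]$, that is, to one of the pairs
    $$
    \Big(\frac{x^p}{p},\frac{x^{1-p}}{1-p}\Big),\quad
    p\in[-1,2]\setminus\{0,1\},\qquad (x,\log x),\qquad(\log x,x).
    $$
\end{Thm}
\begin{proof}
    These pairs induce paired monotone metrics by \eqref{eq:model} and
    Propositions \ref{scalar} and \ref{range}.

    Conversely, let \eqref{eq:scalar} hold with $f\in\cf$.  For $y=x$
    it reads $\f'(x)\chi'(x)=1/x$.  It also gives
    $k(x,y)=(x-y)^2c_f(x,y)$, which is homogeneous of degree $1$.  By
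    Lemma \ref{key} the pair is equivalent to some
    $(\ell_p,\ell_{1-p})$.  Then $f=f_p$ by \eqref{eq:model}, and
    $p\in[-1,2]$ by Proposition \ref{range}.
\end{proof}

\begin{Rem}
    This is Theorem 5.1 of Gibilisco and Isola (2004), where the last
    two pairs are not distinguished.  In that paper the bilinear forms
    are introduced on $\cd_n^1$, while \eqref{eq:scalar} is used for
    all $x,y>0$; by Proposition \ref{scalar} this amounts to
    Definition \ref{def:paired}.  If one imposes \eqref{eq:paired}
    only on $\cd^1_n$, the values of $\f,\chi$ on $(1,+\infty)$ never
    occur, so they cannot be determined.  Under this weaker hypothesis
    the same argument determines the pair on $(0,1)$, as follows.
\end{Rem}

\begin{Thm}\label{states}
    Let $\f,\chi\in\cc^1(0,1)$.  There is $f\in\cf$ such that
    \eqref{eq:paired} holds for all $n$, all $\rho\in\cd^1_n$ and all
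    traceless self-adjoint $A,B$ if and only if $(\f,\chi)$ is
    equivalent on $(0,1)$ to $(\ell_p,\ell_{1-p})$ for some
    $p\in[-1,2]$.
\end{Thm}
\begin{proof}
    Sufficiency follows from Theorem \ref{main}.  For necessity, use
    \eqref{eq:entries} with $\rho={\rm diag}(x,y,1-x-y)$.  The choice
    $A=B=E_{12}+E_{21}$ gives \eqref{eq:scalar} on the triangle
    $x,y>0$, $x+y<1$; in particular $\f'(y)\chi'(y)=1/y$ for
    $y<\frac12$.  The choice $A=B=E_{11}-E_{22}$, with $y=(1-x)/2$,
    then gives $\f'(x)\chi'(x)=1/x$ for every $x\in(0,1)$.

    On the triangle $k$ and $S$ are homogeneous.  So, for each $x>0$,
    \eqref{eq:quadratic} shows as before that $\f'(tx)/\f'(t)$ has a
    constant value $m(x)>0$ for $0<t<1/(1+x)$.  One small $t$ serves
    for all $x$ in a bounded interval, so $m$ is continuous.  Again
    for small $t$,
    $$
    m(xy)=\frac{\f'(txy)}{\f'(ty)}\cdot\frac{\f'(ty)}{\f'(t)}=m(x)m(y).
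    $$
    Thus $m(x)=x^{p-1}$ for some $p$, which means that
    $u^{1-p}\f'(u)=v^{1-p}\f'(v)$ whenever $u+v<1$.  Any two points of
    $(0,1)$ can be compared with the same small $v$.  Hence
    $\f'(x)=ax^{p-1}$ and $\chi'(x)=a^{-1}x^{-p}$ on $(0,1)$.  Every
    ratio $x/y$ occurs in the triangle, so $f=f_p$ by
    \eqref{eq:model}, and $p\in[-1,2]$ by Proposition \ref{range}.
\end{proof}

\section{Concluding remarks}\label{sect.V}

Lemma \ref{key} replaces all three cases in the proof of Gibilisco and
Isola (2004), together with the results on regular variation used
there.  Its closest precedent is the argument of Hasegawa and Petz for
$\f(0^+)=\chi(0^+)=0$, which is the third of those cases.  There the
limit $y\to0$ shows that $\f\chi$ is linear.  One then knows the sum
and the product of $\f'\chi$ and $\f\chi'$, and obtains a quadratic
equation.  In \eqref{eq:quadratic} the same device is applied to
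$\f'(x)\chi'(y)$ and $\f'(y)\chi'(x)$.  These terms do not involve the
additive constants in $\f$ and $\chi$, which is why no boundary value
is needed.

In Proposition \ref{range} our contribution is the direct
verification, uniform in $-1<p<2$, rather than the formula.  For
$0\leq p\leq1$, equation \eqref{eq:integral} is equivalent to the
representations in Theorem 2.5 of Hansen (2008), found there by
analytic continuation.  Integral representations were first applied to
$f_p$ by Petz and Hasegawa (1996).  The kernels $(x-1)^2/(x+\lambda)$
are those of the general representation of operator convex functions,
used for monotone metrics by Lesniewski and Ruskai (1999) and
Jen\v{c}ov\'a (2003).  The argument of Cai and Hansen (2010) is also
brief, and also divides $h$ twice by $x-1$.  It relies, however, on
the operator convexity of powers, the Bendat-Sherman theorem and the
operator concavity of operator monotone functions.  None of these
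results is needed here, nor is the L\"owner-Heinz inequality.

\section*{References}

\quad Bhatia, R. (1997). {\it Matrix Analysis}, Springer-Verlag, New
York.

Cai, L. and Hansen, F. (2010). Metric-adjusted skew information:
convexity and restricted forms of superadditivity, {\it Letters in
Mathematical Physics}, {\bf 93}, 1--13; cited from [arXiv:0907.5338],
Section 5.

Furuta, T. (2012). Elementary proof of Petz-Hasegawa theorem, {\it
Letters in Mathematical Physics}, {\bf 101}, 355--359.

Gibilisco, P., Hansen, F. and Isola, T. (2009). On a correspondence
between regular and non-regular operator monotone functions, {\it
Linear Algebra and its Applications}, {\bf 430}, 2225--2232.

Gibilisco, P. and Isola, T. (2004). On the characterisation of paired
monotone metrics, {\it Annals of the Institute of Statistical
Mathematics}, {\bf 56}, 369--381; cited from [math/0303059].

Hansen, F. (2008). Metric adjusted skew information, {\it Proceedings
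of the National Academy of Sciences USA}, {\bf 105}, 9909--9916; cited
from [math-ph/0607049].

Hasegawa, H. (2003). Dual geometry of the Wigner-Yanase-Dyson
information content, {\it Infinite Dimensional Analysis, Quantum
Probability \& Related Topics}, {\bf 6}, 413--430.

Hasegawa, H. and Petz, D. (1997). Non-commutative extension of
information geometry II, {\it Quantum Communication, Computing and
Measurement}, 109--118, Plenum Press, New York.

Jen\v{c}ov\'a, A. (2003). Flat connections and Wigner-Yanase-Dyson
metrics, [math-ph/0307057].

Lesniewski, A. and Ruskai, M.~B. (1999). Monotone Riemannian metrics
and relative entropy on noncommutative probability spaces, {\it
Journal of Mathematical Physics}, {\bf 40}, 5702--5724.

Petz, D. (1996). Monotone metrics on matrix spaces, {\it Linear
Algebra and its Applications}, {\bf 244}, 81--96.

Petz, D. and Hasegawa, H. (1996). On the Riemannian metric of
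$\alpha$-entropies of density matrices, {\it Letters in Mathematical
Physics}, {\bf 38}, 221--225.

Petz, D. and Sud\'ar, Cs. (1999). Extending the Fisher metric to
density matrices, {\it Geometry in Present Day Science}, 21--34, World
Scientific, [quant-ph/0102132].

Szab\'o, V.~E.~S. (2007). A class of matrix monotone functions, {\it
Linear Algebra and its Applications}, {\bf 420}, 79--85.

Wigner, E.~P. and Yanase, M.~M. (1963). Information contents of
distributions, {\it Proceedings of the National Academy of Sciences
USA}, {\bf 49}, 910--918.

\end{document}
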